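\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\IK}{\mathcal{IK}}

\begin{document}
\title{When are two finite mixtures with inverted-Kumaraswamy components equal in law?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study equality in law between finite mixtures of the inverted-Kumaraswamy distribution functions $(1-(1+x)^{-\alpha})^{\beta}$. Different mixtures can have the same law, and the reasons are arithmetic. In a linear relation among these functions every shape $\beta$ is an integer. Our main theorem states that a relation with smallest shape $m$ has at least $m+2$ terms, and this is sharp for every $m$. Consequently, the mixtures with at most $n$ components and all shapes above $b\geq0$ are identifiable if and only if $b\geq 2n-2$. Up to scaling, there are finitely many minimal relations of each length, and we list all those with at most four terms. An inverted-Kumaraswamy law is a finite mixture of others exactly when $\beta=1$, and an $n$-component mixture whose shapes exceed a threshold of order $n\log n$ has no other finite representation.
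\end{abstract}

\section{Introduction}
Finite mixture models (FMMs) describe populations made of several homogeneous subpopulations, and their parameters are usually read as properties of those subpopulations (see \citealp{MP}). This reading presupposes that the law of the mixture determines the parameters. For example,
\begin{itemize}
\item in reliability, the weights are interpreted as the shares of different causes of failure, and no amount of failure data separates two sets of parameters with the same law;
\item a stochastic order compares laws, while the known sufficient conditions for it concern parameters. If a law has two representations, such a condition may hold for one and fail for the other.
\end{itemize}

Both the comparison and the identifiability of FMMs have a large literature. \citet{HF} compared mixtures from several semiparametric families, and \citet{SBB} considered generalized Lehmann components. \citet{BKKA} gave conditions for the usual stochastic, reversed hazard rate and likelihood ratio orders between mixtures with inverted-Kumaraswamy ($\IK$) components, allowing the weights and both parameters to vary. \citet{T} proved that finite normal and gamma mixtures are identifiable. \citet{YS} showed that identifiability of finite mixtures is equivalent to linear independence. \citet{AA} observed that it fails for beta mixtures. Recently, \citet{NG} counted the terms in a linear relation among Dirichlet densities with $J$ categories, and deduced that mixtures with fewer than $J$ components are identifiable. \citet{S} proved identifiability of finite multivariate logistic mixtures by isolating a complex singularity of the component with extreme scale. We use the same device in Lemma \ref{L31}(i).

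The distribution $\IK(\alpha,\beta)$, introduced by \citet{AEA}, has the cdf
\begin{equation}\label{cdf}
F_{\alpha,\beta}(x)=(1-(1+x)^{-\alpha})^{\beta},\qquad x>0,\ \alpha>0,\ \beta>0.
\end{equation}
The map $x\mapsto\log(1+x)$ turns it into the generalized exponential law of \citet{GK}, so we call $\alpha$ the \emph{rate} and $\beta$ the \emph{shape}. \citet{At} asserts that finite generalized exponential mixtures are identifiable. Some restriction is needed, however. One of two independent and identically distributed lifetimes is equally likely to be their minimum or their maximum, which gives
\begin{equation}\label{lomax}
F_{\alpha,1}=\tfrac12F_{2\alpha,1}+\tfrac12F_{\alpha,2}.
\end{equation}

This paper asks for the equality case of the comparisons in \citet{BKKA}: when do two $\IK$ mixtures have the same law? Our main result is that two different mixtures with at most $n$ components each can have the same law only if they share a shape in $\{1,2,\ldots,2n-2\}$, and that $2n-2$ cannot be lowered.

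The problem reduces to the linear independence of the polynomials $(1-u^a)^b$. The closest result we know concerns the shifted powers $(u-a)^b$. \citet{GKP} proved that $N\geq3$ of them are independent if all exponents are at least $2N-4$ for real shifts, or at least $N(N-1)/2$ for complex shifts. Those theorems do not cover our polynomials, whose bases have unbounded degrees and common zeros. We instead count the integers covered exactly once by a family of progressions $\{a,2a,\ldots,B_aa\}$. \citet{P} asked a related question, about the integers covered an odd number of times by progressions of equal length. Sorting the progressions by the exponent of a prime was used for that question by \citet{PS}. Here we need unique coverage and unequal lengths.

Section \ref{S2} collects definitions and known facts. Section \ref{S3} describes the model and has three subsections. Subsection \ref{S31} determines which restrictions on one parameter make all finite mixtures identifiable. Subsection \ref{S32} contains the finiteness theorem, the main theorem and the list of short relations. In Subsection \ref{S33}, the competing mixture may have any finite number of components. Section \ref{S4} concludes, and the longer proofs are in the Appendix.

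We write $\pi(z)$ for the number of primes up to $z$, and $v_q(a)$ for the exponent of the prime $q$ in the rational number $a$. The symbol $|\cdot|$ denotes the size of a finite set or the length of an interval. Logarithms are natural.

\section{Definitions and preliminary results}\label{S2}
Let $X$ and $Y$ be lifetimes with cdfs $F_X,F_Y$ and positive pdfs $f_X,f_Y$ on $(0,\infty)$.

\begin{definition}[\citealp{SS}]
We write $X\leq_{st}Y$ if $F_X\geq F_Y$, $X\leq_{rh}Y$ if $F_Y/F_X$ is nondecreasing, and $X\leq_{lr}Y$ if $f_Y/f_X$ is nondecreasing.
\end{definition}

The third order implies the second, and the second implies the first. Each holds in both directions exactly when $X$ and $Y$ are equal in law. The next notion is our main combinatorial tool.

\begin{definition}
A \emph{system} is a finite nonempty set $A\subset(0,\infty)$ together with a positive integer $B_a$, called a \emph{length}, for each $a\in A$. Put $P_a=\{a,2a,\ldots,B_aa\}$. Let $U(A)$ be the set of numbers that belong to $P_a$ for exactly one $a\in A$, and let
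\[
\Psi(A)=|A|+|U(A)|.
\]
A nonempty subset of $A$ is regarded as a system with the same lengths.
\end{definition}

Note that $\min A\in U(A)$. The following two lemmas are known.

\begin{lemma}\label{L21}
Let $H$ be a real polynomial of degree $B$ whose coefficients have $s$ sign changes. Then at most $s$ of the numbers $H(1),H'(1),\ldots,H^{(B)}(1)$ vanish.
\end{lemma}

\begin{proof}
Let $V(y)$ count the sign changes in $H(y),\ldots,H^{(B)}(y)$, with zeros omitted. Then $V(0)=s$, and $V$ is nonincreasing by the Budan--Fourier theorem. If $H^{(k)}(1)=0$, then $k<B$ and $H^{(k)}(y)H^{(k+1)}(y)<0$ for $y$ slightly below $1$. Each such $k$ therefore contributes to $V(y)\leq s$.
\end{proof}

\begin{lemma}\label{L22}
Let $g(z)=z/\log z+z/\log^2z$.
\begin{itemize}
\item[(i)] $\pi(z)\geq g(z)$ for $z\geq599$, and $\pi(z)\leq g(z)+0.2762\,z/\log^2z$ for $z>1$.
\item[(ii)] For $z\geq3275$, there is a prime in $(z,\,z+z/(2\log^2z)]$.
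\item[(iii)] The gap from a prime $q$ to the next prime is at most $14$ if $q<500$, and at most $36$ if $q<10^4$.
\end{itemize}
\end{lemma}

Parts (i) and (ii) are due to \citet{D}. Part (iii) is read from a table of primes.

\section{The model and the results}\label{S3}
A mixture with $n$ components is given by a probability measure $G$ with weights $\theta_i>0$ at $n$ distinct pairs $(\alpha_i,\beta_i)$. The mixture random variable $R_G$ has the cdf
\[
F_G(x)=\sum_{i=1}^n\theta_iF_{\alpha_i,\beta_i}(x),\qquad x>0.
\]
A class of mixtures is \emph{identifiable} if $F_G=F_{G^*}$ implies $G=G^*$ within the class. A \emph{relation with $N$ terms} is an identity
\begin{equation}\label{rel}
\sum_{i=1}^Nc_iF_{\alpha_i,\beta_i}(x)=0,\qquad x>0,
\end{equation}
where $N\geq1$, the pairs $(\alpha_i,\beta_i)$ are distinct and the $c_i$ are nonzero reals. If $F_G=F_{G^*}$ and $G\neq G^*$, the weights of $G^*-G$ form a relation. Conversely, letting $x\to\infty$ in (\ref{rel}) gives $\sum c_i=0$, so the normalized positive and negative parts of a relation are different mixtures with one law.

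A relation stays valid when all rates are multiplied by one positive number, or all coefficients by one nonzero number. We call these operations \emph{scaling}. A relation is \emph{minimal} if no relation uses a proper subset of its pairs.

Given (\ref{rel}), let $A$ be its set of rates. For $a\in A$, let $B_a$ be the largest shape occurring with rate $a$, and put
\[
H_a(y)=\sum_{i:\,\alpha_i=a}c_iy^{\beta_i}.
\]
Let $s_a$ be the number of sign changes in the coefficients of $H_a$, ordered by exponent. Part (i) below shows that $A$, with the lengths $B_a$, is a system.

\begin{lemma}\label{L31}
Every relation has the following properties.
\begin{itemize}
\item[(i)] All its shapes are integers.
\item[(ii)] The smallest shape occurs with a positive and with a negative coefficient. In particular, $|A|\geq2$.
\item[(iii)] If $A$ is partitioned so that progressions $P_a$ from different parts are disjoint, then the terms of each part form a relation. This applies to the partition into \emph{rational classes}, where two rates are equivalent if their ratio is rational.
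\item[(iv)] $|P_a\cap U(A)|\leq s_a$ and $aB_a\notin U(A)$ for each $a\in A$. Hence $\Psi(A)\leq N$.
\end{itemize}
\end{lemma}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\subsection{Identifiability when one parameter is restricted}\label{S31}
By Lemma \ref{L31}(i), the law of a finite mixture determines its components with non-integer shapes, together with their weights. The first theorem describes the admissible ranges for either parameter.

\begin{theorem}\label{T31}
Let $\mathcal A,\mathcal B\subseteq(0,\infty)$.
\begin{itemize}
\item[(i)] The finite mixtures with rates in $\mathcal A$ and arbitrary shapes are identifiable if and only if no two distinct elements of $\mathcal A$ have a rational ratio.
\item[(ii)] The finite mixtures with shapes in $\mathcal B$ and arbitrary rates are identifiable if and only if $\mathcal B$ contains at most one integer.
\end{itemize}
\end{theorem}

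\begin{proof}
Deferred to the Appendix.
\end{proof}

Thus there is no ambiguity when both mixtures share one fixed rate or one fixed shape, as in the one- and two-parameter comparisons of \citet{BKKA}. It appears in their three-parameter model.

\subsection{Identifiability when both mixtures have few components}\label{S32}
We now relate the shapes in a relation to the number of its terms. The first bound rests on the following lemma.

\begin{lemma}\label{L32}
Let $A$ be a system with largest length $B$. For each prime $q\leq B$, at least one of the following holds:
\begin{itemize}
\item[(a)] $qa\in U(A)$ for some $a\in A$ with $B_a\geq q$;
\item[(b)] $a'/a=q/k$ for some $a,a'\in A$ and some positive integer $k<q$.
\end{itemize}
Moreover, $\Psi(A)\geq\pi(B)+2$.
\end{lemma}

\begin{proof}
Let $a$ be the smallest element of $A$ with $B_a\geq q$. If $qa\notin U(A)$, then $qa=ka'$ with $a'\neq a$ and $k\leq B_{a'}$. If $k\geq q$, then $a'<a$ and $B_{a'}\geq q$, contrary to the choice of $a$. So (b) holds.

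Ratios $q/k$ with $k<q$, one for each of several distinct primes $q$, are multiplicatively independent, as the largest prime in a supposed dependence shows. The ratios of elements of $A$ generate a group of rank at most $|A|-1$. Hence (b) holds for at most $|A|-1$ primes. The remaining primes give distinct elements of $U(A)$ other than $\min A$. Therefore $|U(A)|\geq1+\pi(B)-(|A|-1)$.
\end{proof}

\begin{theorem}\label{T32}
Every shape $\beta$ in a relation with $N$ terms satisfies $\pi(\beta)\leq N-2$. For each $N$ there are, up to scaling, only finitely many minimal relations with $N$ terms.
\end{theorem}

\begin{proof}
Deferred to the Appendix.
\end{proof}

This bounds all shapes by $(1+o(1))N\log N$. For the smallest shape we obtain the exact bound. The next lemma is the core of the paper.

\begin{lemma}\label{L33}
Let $A$ be a system of at least two positive integers, all of whose lengths are at least the positive integer $m$. Then $\Psi(A)\geq m+2$.
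\end{lemma}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{theorem}\label{T33}
A relation with smallest shape $m$ has at least $m+2$ terms. For every positive integer $m$, equality is attained by
\begin{equation}\label{double}
F_{2,m}+\sum_{\substack{0\leq j\leq m\\ j\ \mathrm{odd}}}\binom mj2^{m-j}F_{1,m+j}
=\sum_{\substack{0\leq j\leq m\\ j\ \mathrm{even}}}\binom mj2^{m-j}F_{1,m+j}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{L31}(iii), keep the terms of one rational class and scale their rates to integers. This relation has at least two rates, and all its lengths are at least $m$. By Lemmas \ref{L31}(iv) and \ref{L33}, it has at least $m+2$ terms. For (\ref{double}), put $y=F_{1,1}$ and expand $F_{2,m}=y^m(2-y)^m$.
\end{proof}

\begin{corollary}\label{C31}
If two different mixtures with $n$ and $n^*$ components have the same law, then some integer $m\leq n+n^*-2$ is a shape in both. For $b\geq0$, the mixtures with at most $n$ components and all shapes greater than $b$ are identifiable if and only if $b\geq2n-2$.
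\end{corollary}

\begin{proof}
The relation $G^*-G$ has at most $n+n^*$ terms, and by Lemma \ref{L31}(ii) its smallest shape occurs in both mixtures. Theorem \ref{T33} gives the first claim and the sufficiency. If $b<2n-2$, take $m=2n-2$ in (\ref{double}). Each side then has $n$ terms.
\end{proof}

For stochastic comparisons we obtain the following consequence.

\begin{corollary}\label{C32}
On the mixtures with at most $n$ components and no shape in $\{1,\ldots,2n-2\}$, each of $\leq_{st}$, $\leq_{rh}$ and $\leq_{lr}$ defines a partial order of the measures $G$. If $G\neq G^*$ belong to this class and $R_G\leq_{st}R_{G^*}$, then $F_G>F_{G^*}$ on $(0,\infty)$ except at isolated points.
\end{corollary}

\begin{proof}
Antisymmetry follows from Corollary \ref{C31}. For $G\neq G^*$, the function $F_G-F_{G^*}$ is real analytic on $(0,\infty)$ and not identically zero.
\end{proof}

\begin{counterexample}
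Mixtures with at most three components and all shapes greater than $4$ are identifiable. The value $4$ cannot be admitted, since
\[
\tfrac1{41}\bigl(F_{2,4}+32F_{1,5}+8F_{1,7}\bigr)=\tfrac1{41}\bigl(16F_{1,4}+24F_{1,6}+F_{1,8}\bigr).
\]
\end{counterexample}

Next we list all the short relations.

\begin{theorem}\label{T34}
Up to scaling, there are exactly six relations with at most four terms:
\begin{align*}
&\mathrm{(R1)}\ \ F_{2,1}+F_{1,2}=2F_{1,1},
&&\mathrm{(R4)}\ \ F_{3,1}+3F_{1,1}=3F_{2,1}+F_{1,3},\\
&\mathrm{(R2)}\ \ F_{2,2}+4F_{1,3}=4F_{1,2}+F_{1,4},
&&\mathrm{(R5)}\ \ 2F_{3,1}+3F_{1,2}=3F_{2,1}+2F_{1,3},\\
&\mathrm{(R3)}\ \ F_{3,1}+3F_{1,2}=3F_{1,1}+F_{1,3},
&&\mathrm{(R6)}\ \ F_{4,1}+F_{2,2}+2F_{1,2}=4F_{1,1}.
\end{align*}
Hence two different mixtures $G$ and $G^*$, with at most two components each, have the same law if and only if $G^*-G$ is one of (R1)--(R5), up to scaling.
\end{theorem}

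\begin{proof}
Deferred to the Appendix.
\end{proof}

The following example shows how a relation can extend the reach of an ordering criterion.

\begin{example}
Theorem 3.12 of \citet{BKKA} gives $R_G\geq_{lr}R_{G^*}$ when $\max\alpha_i\leq\min\alpha_i^*$ and $\min\alpha_i\beta_i\geq\max\alpha_i^*\beta_i^*$. Let $F_G=\frac15F_{2,2}+\frac45F_{1,3}$, and let $G^*$ have the components $\IK(1.2,1.5)$ and $\IK(1.5,1.2)$. The first condition fails. By (R2), however, $F_G=\frac45F_{1,2}+\frac15F_{1,4}$, and this representation satisfies both conditions. Thus $R_G\geq_{lr}R_{G^*}$.
\end{example}

\subsection{Identifiability when only one mixture has few components}\label{S33}
So far, the sizes of both mixtures were bounded. Here the competitor is an arbitrary finite $\IK$ mixture. We first show that the Lomax laws in (\ref{lomax}) are the only homogeneous $\IK$ populations that can be mistaken for heterogeneous ones.

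\begin{theorem}\label{T35}
The law $\IK(\alpha,\beta)$ equals a finite $\IK$ mixture with at least two components if and only if $\beta=1$.
\end{theorem}

\begin{proof}
Deferred to the Appendix.
\end{proof}

Let $M_n$ be the least integer $M\geq6n+3$ such that $\pi(z)-\pi(z/3)\geq3n-1$ for all $z\geq M$. The prime number theorem gives $M_n\sim\frac92n\log n$.

\begin{theorem}\label{T36}
Let $G$ have $n$ components, all with shapes at least $M_n$. If $G^*$ is any finite mixture with $F_{G^*}=F_G$, then $G^*=G$.
\end{theorem}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{counterexample}
For $m=2n-1$, the right side of (\ref{double}) has $n$ terms, all with shapes at least $2n-1$, and the left side has $n+1$ terms. So $M_n$ cannot be replaced by $2n-1$, and Theorem \ref{T36} is optimal up to a factor of order $\log n$.
\end{counterexample}

\section{Concluding remarks}\label{S4}
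We have found the exact shape threshold for identifiability of $\IK$ mixtures with at most $n$ components, all coincidences between two-component mixtures, and all $\IK$ laws that are finite mixtures of others. The proofs concern only the functions $(1-u^\alpha)^\beta$ on $0<u<1$. The identifiability results therefore also hold for Kumaraswamy mixtures, for generalized exponential mixtures, and for mixtures of the cdfs $(1-\bar F_0^{\,\alpha})^\beta$ with any fixed continuous survival function $\bar F_0$.

Two bounds are not shown to be sharp. The largest shape in (\ref{double}) is $2N-4$, which matches Theorem \ref{T32} for $N=3,4,5$. We do not know whether $2N-4$ is the maximum for all $N$. Nor do we know whether the logarithm in Theorem \ref{T36} can be removed.

\begin{thebibliography}{99}
\bibitem[Abd AL-Fattah et al.(2017)]{AEA} Abd AL-Fattah, A. M., EL-Helbawy, A. A. and AL-Dayian, G. R. (2017). Inverted Kumaraswamy distribution: properties and estimation. \emph{Pakistan J. Statist.} 33, 37--61.
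\bibitem[Ahmad and Al-Hussaini(1982)]{AA} Ahmad, K. E. and Al-Hussaini, E. K. (1982). Remarks on the non-identifiability of mixtures of distributions. \emph{Ann. Inst. Statist. Math.} 34, 543--544.
\bibitem[Ateya(2014)]{At} Ateya, S. F. (2014). Maximum likelihood estimation under a finite mixture of generalized exponential distributions based on censored data. \emph{Statist. Papers} 55, 311--325.
\bibitem[Bhakta et al.(2023)]{BKKA} Bhakta, R., Kundu, P., Kayal, S. and Alizadeh, M. (2023). Stochastic orderings between two finite mixtures with inverted-Kumaraswamy distributed components. arXiv:2311.17568.
\bibitem[Dusart(1998)]{D} Dusart, P. (1998). \emph{Autour de la fonction qui compte le nombre de nombres premiers}. Thesis, Universit\'e de Limoges.
\bibitem[Garc\'ia-Marco et al.(2018)]{GKP} Garc\'ia-Marco, I., Koiran, P. and Pecatte, T. (2018). On the linear independence of shifted powers. \emph{J. Complexity} 45, 67--82. arXiv:1705.03842.
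\bibitem[Gupta and Kundu(1999)]{GK} Gupta, R. D. and Kundu, D. (1999). Generalized exponential distributions. \emph{Aust. N. Z. J. Stat.} 41, 173--188.
\bibitem[Hazra and Finkelstein(2018)]{HF} Hazra, N. K. and Finkelstein, M. (2018). On stochastic comparisons of finite mixtures for some semiparametric families of distributions. \emph{TEST} 27, 988--1006.
\bibitem[McLachlan and Peel(2000)]{MP} McLachlan, G. and Peel, D. (2000). \emph{Finite Mixture Models}. Wiley.
\bibitem[Nguyen and Gupta(2026)]{NG} Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.
\bibitem[Pach and Szab\'o(2011)]{PS} Pach, P. P. and Szab\'o, C. (2011). On the minimal distance of a polynomial code. \emph{Discrete Math. Theor. Comput. Sci.} 13(4).
\bibitem[Pilz(1992)]{P} Pilz, G. (1992). On polynomial near-ring codes. \emph{Contributions to General Algebra} 8, 233--238.
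\bibitem[Sattari et al.(2022)]{SBB} Sattari, M., Barmalzan, G. and Balakrishnan, N. (2022). Stochastic comparisons of finite mixture models with generalized Lehmann distributed components. \emph{Comm. Statist. Theory Methods} 51.
\bibitem[Shaked and Shanthikumar(2007)]{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\bibitem[Shi(2026)]{S} Shi, Z. (2026). Finite and compactly supported mixtures of multivariate logistic laws. arXiv:2612.10568.
\bibitem[Teicher(1963)]{T} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.
\bibitem[Yakowitz and Spragins(1968)]{YS} Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.
\end{thebibliography}

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

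\begin{proof}[\bf Proof of Lemma \ref{L31}]
(i) Put $t=\log(1+x)$. With principal powers, the identity $\sum c_i(1-e^{-\alpha_it})^{\beta_i}=0$ extends analytically to $\operatorname{Re}t>0$. Suppose that some shape is not an integer. Let $a$ be the largest rate occurring with such a shape, and let $t_0=2\pi\mathrm{i}/a$. Terms with integer shape are entire. Terms with $\alpha_i<a$ extend analytically to $t_0$, because $\operatorname{Re}(1-e^{-\alpha_it_0})>0$. Taking $t=t_0+h$, we see that
\[
\sum_{i:\,\alpha_i=a,\ \beta_i\notin\mathbb Z}c_i(1-e^{-ah})^{\beta_i}
\]
agrees, for small $h>0$, with a function analytic at $h=0$. But it is asymptotic to a nonzero multiple of a non-integer power of $h$, a contradiction.

(ii) Let $m$ be the smallest shape. Dividing (\ref{rel}) by $x^m$ and letting $x\to0$ gives $\sum_{i:\,\beta_i=m}c_i\alpha_i^m=0$.

(iii) Put $u=(1+x)^{-1}$ and
\[
f_a(k)=\frac{H_a^{(k)}(1)}{k!}=\sum_{i:\,\alpha_i=a}c_i\binom{\beta_i}{k}.
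\]
The terms with rate $a$ add up to $H_a(1-u^a)=\sum_{k=0}^{B_a}(-1)^kf_a(k)u^{ka}$. Distinct powers of $u$ are linearly independent, so
\begin{equation}\label{coef}
\sum_{a:\,\lambda\in P_a}(-1)^{\lambda/a}f_a(\lambda/a)=0\qquad\text{for every }\lambda>0.
\end{equation}
Each of these equations involves only one part of the partition. The terms of a part thus add up to a constant, and letting $x\to0$ shows that it is zero.

(iv) If $ka\in P_a\cap U(A)$, then (\ref{coef}) gives $f_a(k)=0$. By Lemma \ref{L21}, this happens for at most $s_a$ values of $k$, and it does not happen for $k=B_a$. Since $H_a$ has at least $s_a+1$ terms, $N\geq|A|+|U(A)|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T31}]
(i) By Lemma \ref{L31}(ii) and (iii), every relation has two distinct rates with a rational ratio. Conversely, let $s\alpha=r\alpha'$ with $\alpha\neq\alpha'$ and positive integers $r,s$. Expanding $(1-F_{\alpha,1})^s=(1-F_{\alpha',1})^r$ gives a relation with rates $\alpha$ and $\alpha'$.

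(ii) If $\mathcal B$ contains at most one integer, a relation with shapes in $\mathcal B$ has one term for each rate. Then $N=|A|<\Psi(A)$, contrary to Lemma \ref{L31}(iv). Conversely, for positive integers $b\neq b'$,
\[
\sum_{k=1}^{b'}(-1)^k\binom{b'}kF_{k,b}=\sum_{j=1}^{b}(-1)^j\binom bjF_{j,b'},
\]
because both sides equal $\sum_{j=0}^b\sum_{k=0}^{b'}(-1)^{j+k}\binom bj\binom{b'}ku^{jk}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T32}]
Let $B$ be the largest shape. Lemmas \ref{L31}(iv) and \ref{L32} give $\pi(B)\leq N-2$. Join two rates when their progressions meet. For a minimal relation this graph is connected, by Lemma \ref{L31}(iii). Adjacent rates have a ratio $k/k'$ with integers $k,k'\leq B$. Once the smallest rate is scaled to $1$, there are thus finitely many possible sets of pairs. Each set carries at most one minimal relation up to a factor, since two nonproportional ones could be combined to remove a term.
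\end{proof}

The proof of Lemma \ref{L33} needs a sieve estimate. Fix a prime $p$. Let $W$ be the set of positive integers with no prime factor $\leq p$, so that $1\in W$. For an interval $I$, put
\[
\sigma(I)=1+|W\cap I|-|p\mathbb Z\cap I|.
\]

\begin{lemma}\label{LA}
Let $m\leq B$ be positive integers with $\pi(B)<m$. There are $\mu>0$ and $\kappa\geq0$, depending on $p,m,B$, such that every interval $I=(y,z]$ with $0\leq y\leq z$ and $m\leq z\leq B$ satisfies the following.
\begin{itemize}
\item[(a)] If $z<\mu$, then $\sigma(I)\geq0$, and $\sigma(I)\geq1$ when $y=0$.
\item[(b)] If $z\geq\mu$, then $\sigma(I)>\kappa(|I|-\mu/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $z$ \emph{regular} if $W$ meets $(jp,(j+1)p)$ for every integer $j\geq0$ with $(j+1)p\leq z$. The inequalities in (a) hold whenever $z$ is regular.

If $W$ misses such an interval, then $j\geq2$, because $1\in W$ and there is a prime between $p$ and $2p$. Then $[jp,(j+1)p]$ contains no prime, so some prime below $z$ is followed by a gap of at least $p+2$. By Lemma \ref{L22}(iii),
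\begin{equation}\label{reg}
z\text{ is regular if }p\geq13\text{ and }z<500,\text{ or if }p\geq37\text{ and }z<10^4.
\end{equation}
For (b), we shall use the strict inequality
\begin{equation}\label{sig}
\sigma(I)>|W\cap I|-|I|/p.
\end{equation}
Put $\Lambda=\log B$. Below, $q$ runs over primes.

\emph{Case 1: $p\leq11$.} The largest gaps between integers coprime to $1,2,6,30,210$ are $1,2,4,6,10$, respectively. So any $p-1$ consecutive integers include one with no prime factor below $p$. Every $z$ is regular, and we take $\mu=B+1$, $\kappa=0$.

\emph{Case 2: $13\leq p\leq31$.} Take $\mu=500$ and $\kappa=0.09$. Then (a) follows from (\ref{reg}). Inspecting one period shows that the number of integers in $(0,z]$ coprime to $30$ is within $14/15$ of $4z/15$. For any interval, the error is therefore less than $2$. Removing the multiples of the at most eight primes in $[7,p]$, and using (\ref{sig}), we get
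\[
\sigma(I)>\Bigl[\frac4{15}\Bigl(1-\sum_{7\leq q\leq p}\frac1q\Bigr)-\frac1p\Bigr]|I|-18.
\]
For $p=13,17,19,23,29,31$, the bracket exceeds $0.106$, $0.109$, $0.101$, $0.099$, $0.098$, $0.092$, respectively. Since $\kappa\mu/2=22.5$, (b) holds.

\emph{Case 3: $p\geq37$, and either $B<10^4$ or $p>B/(2\Lambda^2)$.} By Lemma \ref{L22}(ii) and (iii), every prime below $B$ is followed by a gap smaller than $p$. Every $z\leq B$ is regular, and we take $\mu=B+1$, $\kappa=0$.

In the two remaining cases, $B\geq10^4$ and $37\leq p\leq B/(2\Lambda^2)$. Take $\mu=\max(m,10^4)$. If $m\leq z<\mu$, then $z<10^4$, so (a) follows from (\ref{reg}). For (b), let $z\geq\mu$, and note that $\Lambda>9.2$ and $\mu>\pi(B)>B/\Lambda$.

\emph{Case 4: $p>2.5\Lambda$.} We claim that
\begin{equation}\label{primes}
|W\cap I|\geq0.976\,|I|/\Lambda-0.2762\,B/\Lambda^2.
\end{equation}
The derivative $g'(x)=1/\log x-2/\log^3x$ decreases on $[37,B]$, so it is at least $0.976/\Lambda$ there. If $y\geq p$, then
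\[
|W\cap I|\geq\pi(z)-\pi(y)\geq g(z)-g(y)-0.2762\,y/\log^2y,
\]
which gives (\ref{primes}). If $y<p$, then
\[
|W\cap I|\geq\pi(z)-\pi(p)\geq z/\Lambda-p/2\geq|I|/\Lambda-B/(4\Lambda^2),
\]
which also gives (\ref{primes}). Take $\kappa=0.576/\Lambda$. Since $1/p<0.4/\Lambda$ and $\kappa\mu/2>0.288\,B/\Lambda^2$, (b) follows from (\ref{sig}) and (\ref{primes}).

\emph{Case 5: $p\leq2.5\Lambda$.} Inclusion--exclusion gives $|W\cap I|\geq\delta|I|-2^{\pi(p)}$, where
\[
\delta=\prod_{q\leq p}\Bigl(1-\frac1q\Bigr)\geq\prod_{q\leq31}\Bigl(1-\frac1q\Bigr)\prod_{j=37}^p\Bigl(1-\frac1j\Bigr)>0.15\cdot\frac{36}p>\frac5p.
\]
Also $\pi(j)\leq j/3$ for integers $j\geq33$: this holds for $33\leq j\leq38$, and $\pi(j+6)\leq\pi(j)+2$. With $\kappa=4/p$, (\ref{sig}) thus gives $\sigma(I)>\kappa|I|-2^{p/3}$. Finally, $\mu>e^\Lambda/\Lambda\geq e^{0.4p}/(0.4p)$, and $5e^{0.16p}>p^2$ for $p\geq37$. Hence
\[
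\kappa\mu/2>5e^{0.4p}/p^2>e^{0.24p}>2^{p/3},
\]
and (b) holds.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L33}]
We use induction on $|A|$. Let $B$ be the largest length. If $\pi(B)\geq m$, Lemma \ref{L32} gives the result, so assume $\pi(B)<m$. Dividing by a common factor does not change $\Psi$, so assume also that $\gcd A=1$.

Let $p$ be the largest prime dividing an element of $A$, and define $W$ and $\sigma$ with this $p$. Let $T$ consist of the elements of $A$ at which $v_p$ is largest, and put $L=A\setminus T$. Both sets are nonempty. We have $\Psi(T)\geq m+1$, directly if $|T|=1$ and by induction otherwise. It suffices to prove that $\Psi(A)>\Psi(T)$.

For $a\in L$, define
\[
I_a=\{x\in(0,B_a]:\ xa>dB_d\text{ for every proper divisor }d\in A\text{ of }a\}.
\]
This is a possibly empty interval $(y,B_a]$ with $0\leq y\leq B_a$, and $y=0$ when $a=\min L$. Here we use that any element of $A$ dividing an element of $L$ is itself in $L$. These intervals have the following property:
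\begin{equation}\label{star}
\text{if }a\in L\text{ and }0<x\leq aB_a,\text{ then }x/d\in I_d\text{ for some }d\in L\text{ dividing }a.
\end{equation}
Indeed, take the smallest divisor $d\in A$ of $a$ with $x\leq dB_d$.

\emph{Step 1: elements gained in passing from $T$ to $A$.} Let $a\in L$ and $w\in W\cap I_a$. Then $wa\in P_a$. Suppose that $wa\in P_d$ for some $d\in A$. All prime factors of $d$ are at most $p$, so $d$ is coprime to $w$ and divides $a$. As $wa\leq dB_d$, the definition of $I_a$ forces $d=a$. Thus $wa\in U(A)\setminus U(T)$, and it determines the pair $(a,w)$. Therefore
\[
|U(A)\setminus U(T)|\geq\sum_{a\in L}|W\cap I_a|.
\]

\emph{Step 2: elements lost.} Let $e\in U(T)\setminus U(A)$. Then $e\in P_a$ for some $a\in L$. By (\ref{star}), $e=kd$ with $d\in L$ and an integer $k\in I_d$. Since $e$ is a multiple of an element of $T$, we have $v_p(e)>v_p(d)$, so $p$ divides $k$. Hence
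\[
|U(T)\setminus U(A)|\leq\sum_{a\in L}|p\mathbb Z\cap I_a|.
\]
Together with $|A|-|T|=|L|$, the two steps give
\begin{equation}\label{diff}
\Psi(A)-\Psi(T)\geq\sum_{a\in L}\sigma(I_a).
\end{equation}

\emph{Step 3: the intervals are long on average.} Take $\mu$ and $\kappa$ from Lemma \ref{LA}, and put $L'=\{a\in L:B_a\geq\mu\}$. We claim that
\begin{equation}\label{avg}
\sum_{d\in L'}|I_d|\geq|L'|\,\mu/2.
\end{equation}
Let $a\in L'$ and $a\mu/2<x\leq a\mu$, and take $d$ from (\ref{star}). Either $d=a$, or $d\leq a/2$ and $B_d\geq x/d>\mu$. In both cases $d\in L'$. Write $a=jd$ and $\xi=x/d\in I_d$. The condition on $x$ becomes $\xi/\mu\leq j<2\xi/\mu$. Consequently,
\[
|L'|\,\frac\mu2=\sum_{a\in L'}\int_{a\mu/2}^{a\mu}\frac{\mathrm dx}a
\leq\sum_{d\in L'}\int_{I_d}\ \sum_{\xi/\mu\leq j<2\xi/\mu}\frac1j\ \mathrm d\xi.
\]
With $J=\lceil\xi/\mu\rceil$, the inner sum runs over a subset of $\{J,\ldots,2J-1\}$, so it is at most $1$. This proves (\ref{avg}).

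\emph{Step 4: conclusion.} By Lemma \ref{LA}(a), $\sigma(I_a)\geq0$ for $a\in L\setminus L'$. If $L'$ is empty, then also $\sigma(I_{\min L})\geq1$. If $L'$ is nonempty, Lemma \ref{LA}(b) and (\ref{avg}) give
\[
\sum_{a\in L'}\sigma(I_a)>\kappa\Bigl(\sum_{a\in L'}|I_a|-|L'|\,\frac\mu2\Bigr)\geq0.
\]
In either case the right side of (\ref{diff}) is positive, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T34}]
With $y=F_{1,1}$, we have $F_{1,b}=y^b$ and
\begin{align*}
F_{2,1}&=2y-y^2,&F_{3,1}&=3y-3y^2+y^3,\\
F_{2,2}&=4y^2-4y^3+y^4,&F_{4,1}&=4y-6y^2+4y^3-y^4.
\end{align*}
These formulas verify (R1)--(R6).

Consider now a relation with $N\leq4$. Each rational class has at least three terms, so there is only one class. Theorem \ref{T32} bounds all shapes by $4$. Since $\Psi(A)\leq4$, there are two or three rates.

Suppose that there are two, scaled to coprime integers $r<s$. By Lemma \ref{L31}(iv), the last element of each progression lies in the other. So both end at the same number $jrs$, and $|U(A)|=j(r+s-2)\leq2$. Thus $r=1$ and $(s,j)$ is $(2,1)$, $(2,2)$ or $(3,1)$. The rate $s$ carries only the term $F_{s,j}$. This is clear for $j=1$, and for $j=2$ the rate $1$ carries at least three terms by Lemma \ref{L31}(iv). Expanding $F_{s,j}$ in powers of $y$ gives (R1), (R2) and (R3).

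Suppose that there are three rates, scaled to $1<a<c$. Then $U(A)=\{1\}$, the rate $1$ carries two terms, and each other rate carries one. Since $a,c\notin U(A)$, each is a multiple of a smaller rate, so both are integers. As $B_1\geq2$ and $2\notin U(A)$, we get $a=2$. The relation says that a combination of $F_{2,B_2}$ and $F_{c,B_c}$, with nonzero coefficients, is a polynomial in $y$ of degree $B_1$ with exactly two terms.

If $B_1=2$, then $c\in P_2$, so $4\in P_2$, and $4\notin U(A)$ forces $c=4$. Then $6\notin P_2$, and hence $8\notin P_4$, since otherwise these numbers would lie in $U(A)$. Thus $B_2=2$ and $B_4=1$, and cancelling $y^4$ gives (R6).

If $B_1\in\{3,4\}$, then $3\notin U(A)$ forces $c=3$. For the same reason, $8\notin P_2$ and $9\notin P_3$. Moreover, $4$ lies in both or neither of $P_1,P_2$, and $6$ lies in both or neither of $P_2,P_3$. This leaves three possibilities for $(B_1,B_2,B_3)$.
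\begin{itemize}
\item For $(3,1,1)$, cancelling $y^2$ gives (R4) and cancelling $y$ gives (R5).
\item For $(4,2,1)$, the powers $y$ and $y^4$ survive, while $y^2$ and $y^3$ cannot both cancel.
\item For $(4,3,2)$, the power $y^6$ must cancel, but $F_{2,3}+F_{3,2}=9y^2-10y^3+3y^4$ has three terms.
\end{itemize}
So the list is complete. Finally, if $G$ and $G^*$ have at most two components each, then $G^*-G$ has at most two terms of each sign, which excludes (R6).
\end{proof}

The last two proofs use signs. Suppose that the rates of a relation are integers with greatest common divisor $1$. The set $A_0$ of odd rates is then nonempty. For odd $\lambda$, (\ref{coef}) becomes
\begin{equation}\label{odd}
\sum_{a\in A_0:\,\lambda\in P_a}f_a(\lambda/a)=0.
\end{equation}
If all coefficients at rate $a$ are positive, then $f_a(k)>0$ for $1\leq k\leq B_a$.

\begin{proof}[\bf Proof of Theorem \ref{T35}]
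For $\beta=1$, use (\ref{lomax}). Conversely, a representation with at least two components gives a relation whose only negative term is at $(\alpha,\beta)$. By Lemma \ref{L31}, the relation has one rational class, and $\beta$ is an integer and is its smallest shape. Scale the rates to integers with greatest common divisor $1$.

Taking $\lambda=\min A_0$ in (\ref{odd}) gives $f_\lambda(1)=0$. So this rate carries coefficients of both signs, and it equals $\alpha$. Next, $f_\alpha(3)\leq0$. This is trivial if $B_\alpha<3$, and otherwise follows from (\ref{odd}) with $\lambda=3\alpha$. Hence
\begin{align*}
0&\geq6f_\alpha(3)-(\beta-1)(\beta-2)f_\alpha(1)\\
&=\sum_{i:\,\alpha_i=\alpha,\ \beta_i>\beta}c_i\beta_i\bigl[(\beta_i-1)(\beta_i-2)-(\beta-1)(\beta-2)\bigr].
\end{align*}
The sum is nonempty, and all its terms are positive if $\beta\geq2$. Therefore $\beta=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T36}]
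Suppose that $G^*\neq G$. Keep one rational class of the relation $G^*-G$, and scale its rates to integers with greatest common divisor $1$. There are at most $n$ negative terms, all with shapes at least $M_n$. By Lemma \ref{L31}(ii), all shapes are at least $M_n$. A negative coefficient takes part in at most two sign changes, so Lemma \ref{L31}(iv) gives
\begin{equation}\label{few}
|U(A)|\leq2n.
\end{equation}

Let $A^-$ be the set of odd rates that carry a negative coefficient, so $|A^-|\leq n$. Let $B\geq M_n$ be the largest length in $A_0$, and let $Q$ be the set of primes in $(B/3,B]$. Then $|Q|\geq3n-1$, and all these primes exceed $3$. Write $v(a)=(v_q(a))_{q\in Q}$. For an odd $k\leq B$, the vector $v(k)$ is zero unless $k\in Q$, in which case it is the $k$th unit vector.

We claim that $v(A_0)=v(A^-)$. Let $a\in A_0\setminus A^-$, and let $k$ be one of the $n+1$ numbers $3,9,\ldots,6n+3$. Then $k\leq B_a$, $v(k)=0$ and $f_a(k)>0$. By (\ref{odd}), $ka=k'a'$ for some $a'\in A^-$ and some odd $k'\leq B$. Two values of $k$ must use the same $a'$, with different multipliers $k'$ and $k''$. Now $v(k')=v(a)-v(a')=v(k'')$, which is possible only if this vector is zero. So $v(a)=v(a')$, proving the claim.

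The differences $v(a')-v(a)$ with $a,a'\in A_0$ therefore span a space of dimension at most $n-1$. Apply Lemma \ref{L32} to the system $A_0$ and the primes in $Q$. The vectors $v(q/k)$ with $k<q$, one for each prime satisfying (b), form a triangular family and are linearly independent. So (b) holds for at most $n-1$ primes of $Q$, and (a) holds for at least $2n$. Together with $\min A_0$, this gives $2n+1$ distinct odd elements of $U(A_0)$. No progression with an even rate contains them, so they belong to $U(A)$. This contradicts (\ref{few}).
\end{proof}

\end{document}
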